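\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\GEN}{\mathrm{GEN}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\sloppy
\pagestyle{plain}

\title{A Sharp Space Threshold for Monotone Hybrid Query Answering under Weakly-Sticky Datalog$^\pm$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Weakly-sticky (WS) Datalog$^\pm$ is an ontology language that contains both the sticky and the weakly-acyclic rule sets. A hybrid query answering method stores some atoms off-line and then evaluates a union of conjunctive queries over them. We determine how many atoms must be stored, in the worst case, when the off-line phase is monotone in the data. Fix the arity $w\geq 3$ and the largest finite rank $r$, let $n$ be the number of constants, and put $H=((w-1)^2+1)(w-1)^r$. We show that: \textsl{(1)} for every fixed WS rule set, $O(n^H)$ atoms suffice for all conjunctive queries to have data-independent rewritings; and \textsl{(2)} for one fixed rule set and query, storing $O(n^{H-\varepsilon})$ atoms forces rewritings of bounded hypertree width to have size $2^{n^{\Omega(1)}}$. Saving a suitable polylogarithmic factor already makes them superpolynomial. The lower bound needs no complexity assumption and allows unlimited off-line computation.
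\end{abstract}

\section{Introduction}

The Datalog$^\pm$ languages~\cite{cgl} describe ontologies by existential rules, and are used to answer conjunctive queries (CQs) over incomplete data. Among them, \emph{weakly-sticky} (WS) Datalog$^\pm$~\cite{cgp} merges two classes that are tractable for opposite reasons. Under \emph{weakly-acyclic} rules the chase terminates, so its result can be stored and queried~\cite{fagin}. Under \emph{sticky} rules the chase may be infinite, but every CQ can be rewritten into a union of CQs (UCQ) over the original data~\cite{cgp,gop}.

The following WS rules show how the two features interact. Items are packed into kits, which are again items, and a kit may enter a place only if its contents are allowed there.
\[
\begin{array}{l}
\nit{item}(X),\nit{item}(Y)\to\exists Z\;\nit{kit}(X,Y,Z).\qquad \nit{kit}(X,Y,Z)\to\nit{item}(Z).\\
\nit{item}(Z),\nit{depot}(U)\to\nit{in}(Z,U).\\
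\nit{in}(Z,U),\nit{road}(U,V),\nit{kit}(X,Y,Z),\nit{ok}(X,Y,V)\to\nit{in}(Z,V).
\end{array}
\]
Infinitely many nulls can appear in $\nit{in}[1]$, so the relation $\nit{in}$ cannot be stored. It cannot be left to a data-independent rewriting either, because it expresses reachability. Moreover, the reachability problem depends on the two constants hidden in the null, so a binary atom involves three constants.

Milani, Cal\`\i\ and Bertossi~\cite{mcb} proposed two algorithms for WS programs. The first resumes a terminating chase a number of times that depends on the query (see also~\cite{leone,bm}). The second is \emph{hybrid}. It grounds certain variables off-line, in order to avoid a complete grounding, and leaves the remaining work to a UCQ rewriting. We ask how far this idea can be taken: how small can the off-line part be, if the rewriting is to remain easy to evaluate?

Dividing the work in this way is known as the combined approach~\cite{ltw,gmp}. Lower bounds on rewritings have been derived from monotone circuit complexity in~\cite{price,bkkpz}, where the data is left untouched and the ontology and query grow. In our setting these two are fixed, and the difficulty is that a single stored atom may summarize an arbitrarily hard computation on the whole database. We know of no earlier lower bound for rewritings in this setting.

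We consider off-line phases that are \emph{monotone}: adding data never removes a stored atom. Let $w$ be the arity of the rule set, $r$ its largest finite rank and $n$ the number of constants, and let
\[
H=\bigl((w-1)^2+1\bigr)(w-1)^r .
\]
We prove the following results.
\begin{enumerate}
\item For every fixed WS rule set, a monotone polynomial-time phase that stores $O(n^H)$ atoms allows every CQ to be rewritten independently of the data (Theorem~\ref{th:upper}).
\item Our main result is that this exponent is a sharp threshold for all $w\geq3$ and $r\geq0$. For one fixed rule set and query, if a monotone phase stores at most $n^H/\tau$ atoms, with $\tau$ above a constant, then every UCQ rewriting of size $s$ and generalized hypertree width $\omega$ satisfies $s\cdot n^{\omega}\geq 2^{\tau^{\delta}}$, where $\delta>0$ is a constant. Rewritings of bounded size need $\Omega(n^H)$ stored atoms (Theorem~\ref{th:lower}).
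\end{enumerate}
In comparison, $O(n^w)$ atoms suffice for sticky rules, and $O(n^{w(w-1)^r})$ for weakly-acyclic ones. WS rules are thus strictly more expensive than both. For $w=4$ and $r=0$, the exponent rises from $4$ to $10$. Complete proofs are in the Appendix.

\section{Preliminaries}

This section fixes our notation and the model of query answering.

\subsection{Basic definitions}

A \emph{rule} has the form $\theta\to\exists\vec Z\,\alpha$, where the body $\theta$ is a conjunction of atoms and the head $\alpha$ is a single atom. The rules of a rule set $\Sigma$ contain no constants. The body variables that occur in the head form the \emph{frontier}. An \emph{instance} is a set of atoms over constants and nulls, and a \emph{database} is a finite instance without nulls. A \emph{match} is a homomorphism that fixes constants. We write $\nit{ans}(q,\Sigma,D)$ for the certain answers to a CQ $q$ under $\Sigma$ and a database $D$. Queries may contain constants. The \emph{arity} $w\geq2$ of $\Sigma$ is the largest arity in its schema, and we put $b=w-1$, so that $H=(b^2+1)b^r$. Hidden constants may depend on $\Sigma$, and logarithms are binary.

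The \emph{size} of a UCQ is its total number of atoms. Its \emph{width} (generalized hypertree width, cf.~\cite{gls}) is the least $\omega\geq1$ such that each disjunct has a tree decomposition in which every bag is covered by the variables of at most $\omega$ of its atoms. Bounded treewidth and bounded hypertree width both imply bounded width.

\subsection{Chase and Weak Stickiness}

The \emph{dependency graph} of $\Sigma$ has the positions $p[i]$ as vertices. From each body position of a frontier variable $X$ there is an edge to each head position of $X$, and a \emph{special} edge to each position of an existential variable of the same rule. The \emph{rank} of a position is the supremum of the number of special edges on paths that end in it. The \emph{rank $r$ of $\Sigma$} is the largest finite rank of a position, or $0$ if there is none.

A body variable is \emph{marked} if it is missing from the head or, inductively, if it occurs in the head at a position where some rule body has a marked variable. The set $\Sigma$ is \emph{WS} if every variable repeated in a body is unmarked or occurs in that body at a position of finite rank. For fixed WS $\Sigma$ and $q$, the set $\nit{ans}(q,\Sigma,D)$ is computable in polynomial time~\cite{cgp}.

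We use the \emph{Skolem chase}~\cite{marnette}. Applying a rule $\sigma$ with frontier values $\vec t$ gives each existential variable $Z$ the null $f_{\sigma,Z}(\vec t)$. The resulting instance is a universal model, so the certain answers are its answers that consist of constants.

\subsection{Off-Line Phases and Rewritings}

Let $[n]=\{0,\dots,n-1\}$. An \emph{off-line phase on $[n]$} is any map $M$ from databases with constants in $[n]$ to finite instances, over any schema and any values. Its \emph{space} is $\max_D|M(D)|$. It is \emph{monotone} if $D\subseteq D'$ implies $M(D)\subseteq M(D')$. A UCQ $Q$ is an \emph{$M$-rewriting} of $q$ if $Q(M(D))=\nit{ans}(q,\Sigma,D)$ for all these databases $D$.

Both $M$ and $Q$ may depend on $n$ in an arbitrary way. The least model of any Datalog program gives a monotone phase, as does any terminating or depth-bounded Skolem chase, even if the rules are chosen separately for each $n$. The hybrid algorithm of~\cite[Section~5]{mcb} is the case $M(D)=D$. Its partial grounding depends only on the available constants, so it is part of the construction of $Q$.

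\section{Grounding Based on Local Rules}
\label{sec:upper}

In this section we give the upper bound against which the lower bound will be measured. The algorithm, called \textsf{LocalGround}, stores small implications that follow from the program.

A \emph{local rule} $\rho$ is a rule over the schema of $\Sigma$ with at most $w^{r+2}$ body atoms, together with a list $\vec P$ of at most $H$ of its universal variables, called \emph{parameters}. The body may be empty, and parameters need not occur in it. Up to renaming there are finitely many local rules. Each receives a new predicate $t_\rho$ of arity $|\vec P|$. Given $D$, \textsf{LocalGround} does the following for each $\rho$ and each tuple $\vec a$ of $|\vec P|$ constants of $D$.
\begin{enumerate}
\item Replace $\vec P$ by $\vec a$, and the other universal variables by distinct fresh constants.
\item Test whether $D$, the resulting body and $\Sigma$ entail the resulting head.
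\item If they do, output $t_\rho(\vec a)$.
\end{enumerate}
Thus $t_\rho(\vec a)$ is stored exactly when $D\cup\Sigma\models\rho[\vec P/\vec a]$.

\begin{example}
For the rules of the Introduction, let $\rho$ be $\nit{kit}(P_1,P_2,Z)\to\nit{in}(Z,P_3)$, with parameters $P_1,P_2,P_3$. If $D$ contains $\nit{depot}(u)$, $\nit{road}(u,v)$ and $\nit{ok}(a,a',v)$, then $t_\rho(a,a',v)$ is stored. A route of any length is summarized by one such atom. \hfill$\blacksquare$
\end{example}

\begin{theorem}\label{th:upper}
Fix a WS rule set $\Sigma$ of arity $w\geq2$ and rank $r$. The map $M$ computed by \textsf{LocalGround} is monotone, takes polynomial time, and stores $O(n^H)$ atoms on databases with $n$ constants. From every CQ $q$ one can compute a UCQ $Q$ such that $Q(M(D))=\nit{ans}(q,\Sigma,D)$ for all databases $D$.
\end{theorem}

\noindent\textsl{Proof (sketch):} A null of depth greater than $r$ that takes part in a join is never lost afterwards. Hence a derivation of an atom can look inside such a null only if the null occurs in that atom, and it then sees at most $b^{r+1}$ constants. An atom with at most $b$ such nulls therefore follows by one local rule with at most $b\cdot b^{r+1}+b^r=H$ parameters. An atom with $w$ such nulls has no position left for recursion on the data, so it can be unfolded in a bounded number of steps. \eop

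\section{A Hard Weakly-Sticky Program}
\label{sec:program}

In this section we construct a rule set that solves many overlapping instances of a problem requiring deep monotone circuits.

An input of $\GEN_\ell$ is a set of triples from $[\ell]^3$. Node $0$ is \emph{generated}, and $k$ is generated whenever $i$ and $j$ are generated and $(i,j,k)$ is in the input. The value is $1$ if $\ell-1$ is generated. We use one instance for each polynomial of degree less than $H$ over a finite field. It reads its input along the graph of the polynomial, as in the designs of Nisan and Wigderson~\cite{nw}.

Fix $w\geq3$ and $r\geq0$. The first rules of $\Sigma_{w,r}$ pack tuples into nulls. Here $\vec X=X_1,\dots,X_b$ and $0\leq i<r$.
\begin{gather}
u_i(X_1),\dots,u_i(X_b)\to\exists Z\;c_i(\vec X,Z).\qquad c_i(\vec X,Z)\to u_{i+1}(Z).\label{r:fin}\\
u_r(X)\to v(X).\quad v(X_1),\dots,v(X_b)\to\exists Z\;c_r(\vec X,Z).\quad c_r(\vec X,Z)\to v(Z).\label{r:inf}
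\end{gather}
Let $\vec P=P_0,\dots,P_{H-1}$ and $\vec Z=Z_1,\dots,Z_b$. Split $P_1,\dots,P_{H-1}$ into blocks $\vec B_1,\dots,\vec B_b$ of length $b^{r+1}$ and a block $\vec B_0$ of length $b^r-1$. We abbreviate four conjunctions, whose auxiliary variables are fresh at each use.
\begin{itemize}
\item $\mathsf{code}_i(Y;\vec W)$, where $|\vec W|=b^i$, says that $Y$ packs $\vec W$. For $i=0$, the variable $Y$ is identified with the only member of $\vec W$, and the conjunction is $u_0(Y)$. The conjunction $\mathsf{code}_{i+1}(Y;\vec W_1,\dots,\vec W_b)$ consists of $c_i(Y_1,\dots,Y_b,Y)$ and all $\mathsf{code}_i(Y_j;\vec W_j)$.
\item $\mathsf{par}(\vec Z)$ consists of $\mathsf{code}_{r+1}(Z_j;\vec B_j)$ for $1\leq j\leq b$.
\item $\mathsf{at}(Y,I)$ consists of $\mathsf{code}_r(Y;\vec B_0,V)$ and $\nit{node}(V,P_0,I)$.
\item $\mathsf{test}(I_1,I_2,I_3)$ consists of $\nit{base}(L)$, $\nit{on}(T,T')$, and ternary atoms $\nit{add}$ and $\nit{mul}$ that spell out $T=I_1L^2+I_2L+I_3$ and $T'=\sum_{j<H}P_jT^j$.
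\end{itemize}
The last two rules, and the query $q_{w,r}$, are:
\begin{gather}
\mathsf{par}(\vec Z),\mathsf{at}(Y,I),\nit{zero}(I)\to\nit{gen}(\vec Z,Y).\label{r:start}\\
\begin{aligned}
&\nit{gen}(\vec Z,Y_1),\nit{gen}(\vec Z,Y_2),\mathsf{par}(\vec Z),\mathsf{at}(Y_1,I_1),\mathsf{at}(Y_2,I_2),\\
&\qquad\mathsf{at}(Y_3,I_3),\mathsf{test}(I_1,I_2,I_3)\to\nit{gen}(\vec Z,Y_3).
\end{aligned}\label{r:step}\\
q_{w,r}(\vec P,I)\leftarrow\nit{gen}(\vec Z,Y),\mathsf{par}(\vec Z),\mathsf{at}(Y,I).\notag
\end{gather}

Now let $\ell\geq2$, and let $p$ be a prime with $\ell^3\leq p\leq n/\ell$. Identify $\mathbb F_p$ with $[p]$, and let $U=[\ell^3]\times[p]$ be the set of \emph{points}. For $A\subseteq U$, the database $D_A$ contains $\nit{on}(e,y)$ for each $(e,y)\in A$, together with the following fixed part:
\begin{itemize}
\item $u_0(a)$ for all $a\in[n]$, and the atoms $\nit{zero}(0)$ and $\nit{base}(\ell)$;
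\item $\nit{node}(a\ell+i,a,i)$ for all $a\in[p]$ and $i\in[\ell]$;
\item the addition and multiplication tables of $\mathbb F_p$, as $\nit{add}$ and $\nit{mul}$.
\end{itemize}
For a polynomial $\pi$ with coefficient vector $\vec a\in\mathbb F_p^H$, let $q_\pi$ be the Boolean CQ $q_{w,r}(\vec a,\ell-1)$, and let $G_\pi=\{(e,\pi(e)):e\in[\ell^3]\}$. We read subsets of $G_\pi$ as inputs of $\GEN_\ell$, the point with $e=i\ell^2+j\ell+k$ standing for $(i,j,k)$.

\begin{example}
For $w=3$ and $r=0$ we have $H=5$. In $\nit{gen}(Z_1,Z_2,Y)$, the nulls carry four coefficients through $c_0(P_1,P_2,Z_1)$ and $c_0(P_3,P_4,Z_2)$. The constant $Y$ carries the fifth coefficient and the current node through $\nit{node}(Y,P_0,I)$. Rule~\eqref{r:step} keeps both nulls and changes only $Y$. \hfill$\blacksquare$
\end{example}

\begin{proposition}\label{prop:program}
The set $\Sigma_{w,r}$ is WS, of arity $w$ and rank $r$. For all $A$ and $\pi$ as above, $D_A\cup\Sigma_{w,r}\models q_\pi$ if and only if $\GEN_\ell(A\cap G_\pi)=1$.
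\end{proposition}

\section{Limits of the Hybrid Approach}
\label{sec:lower}

In this section we prove the lower bounds. We begin with $M(D)=D$, where a routine product argument suffices.

\begin{proposition}\label{prop:plain}
Let $\Sigma$ consist of the two rules $g(X),e_j(X,Y)\to g(Y)$ for $j\in\{0,1\}$, and let $M$ be the identity phase on $[n]$, with $n\geq3$. Every $M$-rewriting of the Boolean CQ $g(n-2)$ has at least $2^{n-2}$ disjuncts.
\end{proposition}

Consequently the UCQ written out by the algorithm of~\cite[Section~5]{mcb} can be exponential in the data, so that algorithm does not have the polynomial data complexity stated there.

This example disappears once the $n$ possible $g$-atoms are stored. To handle every monotone phase, we show that a stored atom can be of real use to only a few of the instances $G_\pi$. For all the others, it can be replaced by a function of fewer than $H$ points. Almost disjoint sets are a classical source of lower bounds for Boolean sums~\cite{mehlhorn} and for range searching in the semigroup model~\cite{chazelle}, where each stored value is a sum of inputs. The next lemma applies to arbitrary monotone functions. Its proof uses the sunflower argument of Erd\H os and Rado~\cite{er}, which Razborov introduced into monotone complexity~\cite{razborov}.

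\begin{lemma}\label{lem:sun}
Let $\mathcal G$ be a family of $m$-element subsets of a finite set $U$, where $m\geq H$ and any two members share fewer than $H$ points. Let $\varphi$ be a monotone Boolean function on the subsets of $U$. For all but at most $(2^Hm)^H$ sets $G\in\mathcal G$, there is $J\subseteq G$ with $|J|<H$ such that
\[
\varphi(A)\leq\varphi\bigl((A\cap J)\cup(U\setminus G)\bigr)\qquad\text{for all }A\subseteq G .
\]
\end{lemma}

\begin{theorem}\label{th:lower}
For all $w\geq3$ and $r\geq0$ there are $\delta>0$ and $\tau_0$ with the following property. Let $\tau_0\leq\tau\leq n^H$, and let $M$ be a monotone off-line phase on $[n]$ of space at most $n^H/\tau$. Then there is a tuple $\vec a$ over $[n]$ such that, under $\Sigma_{w,r}$, every $M$-rewriting $Q$ of the Boolean CQ $q_{w,r}(\vec a)$ satisfies:
\begin{enumerate}
\item[(a)] some disjunct of $Q$ has at least $\tau^\delta$ atoms;
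\item[(b)] if $Q$ has size $s$ and width $\omega$, then $s\cdot n^\omega\geq2^{\tau^\delta}$.
\end{enumerate}
\end{theorem}

\noindent\textsl{Proof (sketch):} Take $\ell$ of order $\tau^{1/(4H)}$. By Lemma~\ref{lem:sun} and counting, some $G_\pi$ is exceptional for no stored atom. The answer to $q_\pi$ is the same whether all points outside $G_\pi$ are absent or all are present. Hence $Q$ remains correct when every stored atom is replaced by a function of fewer than $H$ points. A small UCQ of small width would then give a shallow monotone circuit for $\GEN_\ell$, contradicting the theorem of Raz and McKenzie~\cite{rm}. \eop

Substituting $\vec a$ into a rewriting of $q_{w,r}$ increases neither its size nor its width. Taking $\tau=n^H/S(n)$ therefore gives the following.

\begin{corollary}
Fix $w\geq3$ and $r\geq0$. For each $n$, let $M_n$ be a monotone off-line phase on $[n]$ of space $S(n)$, and let $Q_n$ be an $M_n$-rewriting of $q_{w,r}$ under $\Sigma_{w,r}$.
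\begin{enumerate}
\item If the disjuncts of the $Q_n$ have bounded size, then $S(n)=\Omega(n^H)$.
\item If the $Q_n$ have polynomial size and bounded width, then $S(n)\geq n^H/(\log n)^{O(1)}$.
\item If $S(n)=O(n^{H-\varepsilon})$ for some $\varepsilon>0$ and the $Q_n$ have bounded width, then they have size $2^{n^{\Omega(1)}}$.
\end{enumerate}
\end{corollary}

One might try to strengthen the hybrid algorithm by storing every chase atom over terms of depth at most $r$. These terms include all values in finite-rank positions. This monotone phase has space $O(n^{wb^r})$, and $H-wb^r=(b-1)b^{r+1}\geq2$, so the third item still applies.

\section{Conclusions}

For WS rules of arity $w\geq3$ and rank $r$, monotone hybrid query answering has a worst-case threshold at $n^H$ stored atoms. At the threshold, every CQ has a rewriting that does not depend on the data. A polynomial factor below it, rewritings of bounded width can be forced to have size $2^{n^{\Omega(1)}}$. The exponent exceeds that of weakly-acyclic rules because nulls in infinite-rank positions act as parameters of a recursion over the data.

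\noindent\textbf{Scope.} The lower bound concerns the size and width of UCQs. It does not cover rewritings into Datalog or with negation. Nor does it give an exponential bound on size alone: once the truth tables of $\wedge$ and $\vee$ are stored, a single CQ of large width can describe a monotone circuit gate by gate, in the spirit of~\cite{price}. Finally, the proof needs monotonicity, so it does not apply to phases that suppress atoms by homomorphism tests, such as the restricted chase or the first algorithm of~\cite{mcb}. We leave open whether such phases can beat the exponent $H$.

\appendix
\section{Appendix}

\subsection*{The upper bound}

Fix $\Sigma$ and $D$. A \emph{derivation tree} for an atom of the Skolem chase has that atom at the root and atoms of $D$ at the leaves. Each inner node is a rule application. It is labelled by the resulting atom and has one child for each body atom. The values of the existential variables are \emph{born} at the node, and the values of the repeated body variables are \emph{joined} at it. Every null in a label is born somewhere in the subtree of that node. A null determines the label of any node where it is born, which we call its \emph{birth atom}.

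Constants and nulls without arguments have \emph{depth} $0$. Any other null has depth one more than its deepest argument. A term is \emph{shallow} if its depth is at most $r$, and \emph{deep} otherwise. Nulls born together have the same depth, so the birth atom of a shallow null contains only shallow terms. The next lemma combines standard facts from~\cite{fagin,cgp}.

\begin{lemma}\label{lem:stick}
A deep term joined at a node is a frontier value at that node and at all its ancestors. In particular, it occurs in their labels.
\end{lemma}

\noindent\textbf{Proof:} Ranks do not decrease along edges, and finite ranks increase along special edges. By induction on derivations, a term in a position of finite rank $i$ has depth at most $i$. So a repeated variable with a deep value $t$ occurs only in positions of infinite rank, and is therefore unmarked. An unmarked variable occurs in the head, at a position where no body has a marked variable. Hence $t$ is again the value of an unmarked body variable at the parent, and so on up to the root. \eop

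A set $E$ of nulls of the chase is \emph{closed} if, with each member, it contains the nulls born with it and all shallow nulls in its birth atom. The closure of a set is the union of the closures of its elements. Since Skolem symbols have at most $b$ arguments, we have:
\begin{itemize}
\item[$(*)$] The closure of one null has at most $1+b+\dots+b^{r+1}\leq w^{r+1}$ birth atoms. At most $b^r$ constants are arguments of these atoms if the null is shallow, and at most $b^{r+1}$ if it is deep.
\end{itemize}

Let $E$ be finite and closed. Form $\theta_E$ from the birth atoms of its members, replacing each $z\in E$ by a variable $V_z$ and each occurrence of any other null by a fresh variable. For a node $\nu$, form $\beta_{\nu,E}$ from its label in the same way, except that a null outside $E$ that is born at $\nu$ receives one fresh variable for all its occurrences. In both cases only whole arguments are replaced. Let $\rho_{\nu,E}$ be the implication $\theta_E\to\exists\vec Z\,\beta_{\nu,E}$, where $\vec Z$ lists the fresh variables of the head.

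Let $g$ be a partial map on terms that is the identity on constants. An atom \emph{covers} $\beta$ \emph{under} $g$ if it has the same predicate, and has $g(t)$ wherever $\beta$ has a term $t\in\mathrm{dom}(g)$. We use the following observation twice:
\begin{itemize}
\item[$(**)$] Suppose that all terms joined at a node lie in $\mathrm{dom}(g)$. Then any atoms covering the labels of its children form a match of the rule body. This match gives the value $g(t)$ to each variable whose original value $t$ lies in $\mathrm{dom}(g)$.
\end{itemize}
Indeed, the covering atoms agree on the repeated variables, and the remaining variables occur only once.

\begin{lemma}\label{lem:local}
If $E$ is finite and closed, and contains every deep term joined in the subtree of $\nu$, then $D\cup\Sigma\models\rho_{\nu,E}$.
\end{lemma}

\noindent\textbf{Proof:} Read the variables of $\theta_E$ as fresh constants, and let $I$ be the Skolem chase of $D\cup\theta_E$. It suffices to match $\beta_{\nu,E}$ in $I$. Define $g$ on $E$ and on all shallow terms as follows. It fixes constants, sends $z\in E$ to $V_z$, and sends a shallow null $f(\vec t)\notin E$ to $f(g(\vec t))$.

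We show, from the leaves upwards, that each label in the subtree is covered in $I$ under $g$. The leaves are in $D$. If members of $E$ are born at a node, the corresponding atom of $\theta_E$ covers its label, because all shallow nulls of the label are in $E$. At any other inner node, apply the rule in $I$ to the match given by $(**)$. The result is correct at the frontier positions. A null $f(\vec t)$ born at this node lies in $\mathrm{dom}(g)$ only if it is shallow. In that case $\vec t$ is shallow, and the application produces $f(g(\vec t))$, as required.

The atom covering the label of $\nu$ is a match of $\beta_{\nu,E}$. For if nulls outside $E$ are born at $\nu$, this atom was produced by the same rule, so it has equal terms at all positions of each existential variable. \eop

\noindent\textbf{Proof of Theorem~\ref{th:upper}:} There are finitely many predicates $t_\rho$, each of arity at most $H$. Each test is an instance of answering one of finitely many CQs under $\Sigma$, and entailment is monotone in $D$. This proves the claims about $M$.

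Let $\Sigma^+$ consist of $\Sigma$ and of all local rules $\rho$, with $t_\rho(\vec P)$ added to the body of $\rho$. If $I$ is a model of $D\cup\Sigma$, then $I\cup M(D)$ satisfies $\Sigma^+$. Hence
\begin{equation}\label{eq:sound}
\nit{ans}(q,\Sigma^+,M(D))\subseteq\nit{ans}(q,\Sigma,D).
\end{equation}
We claim that every tuple in $\nit{ans}(q,\Sigma,D)$ becomes an answer to $q$ after at most $c$ applications of $\Sigma^+$ to $M(D)$, where $c$ is computable from $\Sigma$ and $q$. Below, ``bounded'' means bounded by a number computable from $\Sigma$ and $q$.

Fix a match $h$ of $q$ in the Skolem chase that yields the tuple. For each atom of its image, choose a derivation tree in which no label repeats along a branch. Let $F$ consist of the deep nulls in the image and the nulls born with them. The size of $F$ is bounded. By Lemma~\ref{lem:stick}, $F$ contains every deep term joined in these trees.

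Call a node \emph{full} if its label has $w$ distinct arguments from $F$. Call it \emph{upper} if all its proper ancestors are full; in particular, the roots are upper. There are boundedly many labels of full nodes, and hence boundedly many upper nodes. Let $E$ be the closure of $F$ together with the shallow nulls in labels of upper nodes. Its size is bounded, and its deep members are exactly those of $F$.

We now apply rules of $\Sigma^+$ to $M(D)$ and define a map $g$ on $E$ and the constants. Each birth atom of $E$ and each label of an upper node will be covered under $g$, at the cost of at most one application.

\smallskip\noindent\emph{Birth atoms.} Treat them in order of increasing depth of the nulls born. Choose a node $\nu$ where these nulls are born. If they are deep, choose it in the fixed trees, which is possible because one of them occurs in a root. If they are shallow, choose it in any derivation tree; by Lemma~\ref{lem:stick}, no deep term is then joined in its subtree. Let $E'\subseteq E$ be the closure of the frontier values at $\nu$ that lie in $E$. By Lemma~\ref{lem:stick}, $E'$ contains every deep term joined in the subtree. So $\rho_{\nu,E'}$ is entailed, by Lemma~\ref{lem:local}.

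There are at most $b$ frontier values. By $(*)$, $\rho_{\nu,E'}$ has at most $w^{r+2}$ body atoms and at most $b^{r+2}\leq H$ constants. It is therefore a local rule with constants for parameters, and the corresponding atom $t_\rho(\vec a)$ is in $M(D)$. The members of $E'$ have smaller depth, so their birth atoms are already covered. Hence $V_z\mapsto g(z)$ extends to a match of $\theta_{E'}$, whose other variables occur once. Apply the rule, and let $g$ send the nulls born at $\nu$ to the corresponding new values. The new atom covers the birth atom.

\smallskip\noindent\emph{Upper nodes that are not full.} For such a node $\nu$, let $E'$ be the closure of the members of $E$ in its label. By Lemmas~\ref{lem:stick} and~\ref{lem:local}, $\rho_{\nu,E'}$ is entailed. The label has $j\leq b$ distinct members of $F$, and at most $w-j$ shallow terms. By $(*)$, $\rho_{\nu,E'}$ has at most $w^{r+2}$ body atoms, and its number of constants is at most
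\[
jb^{r+1}+(w-j)b^r\leq(b^2+1)b^r=H .
\]
As before, one application covers the label.

\smallskip\noindent\emph{Full upper nodes.} These are inner nodes, and we treat children before parents. If a null is born at the node, it belongs to $F$, so the label is a birth atom that is already covered. Otherwise the rule has no existential variable. The children are upper, so their shallow terms lie in $\mathrm{dom}(g)$, as do all joined deep terms. By $(**)$, one application of this rule of $\Sigma$ covers the label.

\smallskip
All terms of the roots lie in $\mathrm{dom}(g)$. Thus $g\circ h$ is a match of $q$ that yields the same tuple, which proves the claim.

Each application uses at most one atom of $M(D)$. Consider all pairs $(K,\vec a)$ such that $K$ is a database of at most $c$ atoms over the predicates $t_\rho$, and $\vec a$ becomes an answer to $q$ after at most $c$ applications of $\Sigma^+$ to $K$. Up to renaming of the constants outside $q$, there are finitely many such pairs, and they can be listed effectively. Turn these constants into variables, and let $Q$ be the union of the resulting CQs with head $\vec a$ and body $K$. By the claim, $Q$ returns every certain answer on $M(D)$. Conversely, the applications can be repeated along any match of a disjunct in $M(D)$, so by~\eqref{eq:sound} $Q$ returns only certain answers. \hfill$\blacksquare$

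\subsection*{The lower bounds}

\noindent\textbf{Proof of Proposition~\ref{prop:program}:} The predicates $c_i$ and $\nit{gen}$ have arity $w$, and all others have arity at most $3$. Positions of predicates that occur in no head have rank $0$. The position $u_i[1]$ has rank $i$. For $i<r$, the first $b$ positions of $c_i$ have rank $i$, and $c_i[w]$ has rank $i+1$. The position $\nit{gen}[w]$ has rank $r$. The remaining positions are those of $v$ and $c_r$ and the first $b$ of $\nit{gen}$, and they have infinite rank. So $\Sigma_{w,r}$ has rank $r$.

Rules~\eqref{r:fin} and~\eqref{r:inf} repeat no body variable. In~\eqref{r:start} and~\eqref{r:step}, every variable other than $Z_1,\dots,Z_b$ has a body occurrence of finite rank. The variable $Z_j$ occurs in the head exactly at $\nit{gen}[j]$, and the only body variable at this position is $Z_j$ of rule~\eqref{r:step} itself. Hence $Z_j$ is never marked, and $\Sigma_{w,r}$ is WS.

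In the Skolem chase of $D_A$, all $c_i$-atoms are birth atoms of a single rule. By induction on $i\leq r+1$, for each $\vec a\in[n]^{b^i}$ exactly one term $t$ satisfies $\mathsf{code}_i(t;\vec a)$, and $t$ determines $\vec a$. Thus, through $\mathsf{par}$ and $\mathsf{at}$, the arguments of a $\nit{gen}$-atom determine the values of $(\vec P,I)$, and are determined by them. Rule~\eqref{r:step} does not change the value of $\vec P$. Fix this value to be the coefficient vector of $\pi$. Rule~\eqref{r:start} produces the atom for node $0$. Rule~\eqref{r:step} produces the atom for $k$ from those for $i$ and $j$ exactly when $(e,\pi(e))\in A$, where $e=i\ell^2+j\ell+k<p$. So the atom for $\ell-1$ is derived if and only if $\GEN_\ell(A\cap G_\pi)=1$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:plain}:} Write $*$ for the constant $n-1$. For $x\in\{0,1\}^{n-2}$, let $D_x$ consist of $g(0)$, $g(*)$, $e_0(*,*)$, $e_1(*,*)$, and $e_{x_i}(i-1,i)$ for $1\leq i\leq n-2$. Each $D_x$ entails the query.

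Suppose that one disjunct has a match $h$ in $D_x$ and a match $h'$ in $D_y$, with $x\neq y$. Send a variable to its common value if $h$ and $h'$ agree on it, and to $*$ otherwise. Either end of an edge determines the other end, independently of $x$ and $y$. So the matches agree on both arguments of a binary atom or on neither. The new map is therefore a match in $D_x\cap D_y$, which does not entail the query. This contradiction shows that the $2^{n-2}$ databases need distinct disjuncts. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:sun}:} Call $G\in\mathcal G$ \emph{bad} if no suitable $J$ exists. Let $|J|<H$, and let $G_1,\dots,G_k$ be distinct bad sets that contain $J$ and pairwise intersect exactly in $J$. We first show that $k\leq2^{|J|}$. Since $G_i$ is bad, there is $A_i\subseteq G_i$ with
\[
\varphi(A_i)=1\quad\text{and}\quad\varphi\bigl((A_i\cap J)\cup(U\setminus G_i)\bigr)=0 .
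\]
Suppose that $A_i\cap J=A_j\cap J$ for some $i\neq j$. As $A_j\cap G_i\subseteq J$, we obtain $A_j\subseteq(A_i\cap J)\cup(U\setminus G_i)$, which contradicts monotonicity. So the sets $A_i\cap J$ are distinct, and $k\leq2^{|J|}$.

Next we show, by induction on $d\leq H$, that a set $J$ of size $H-d$ lies in at most $(2^Hm)^d$ bad sets. For $d=0$ this is the hypothesis on intersections. For $d>0$, choose a maximal family $G_1,\dots,G_k$ as above, and let $W=\bigcup_iG_i\setminus J$. Then $|W|\leq2^Hm$. Every bad set containing $J$ meets $W$. For the $G_i$ this holds because $m>|J|$, and for the others it holds by maximality. The induction hypothesis, applied to $J\cup\{x\}$ for each $x\in W$, gives the bound. The case $d=H$ is the lemma. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}:} We use two published results. In the \emph{monotone game} for a monotone Boolean function, Alice holds an accepted set $A$, Bob holds a rejected set $B$, and they must agree on an element of $A\setminus B$.
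\begin{itemize}
\item The deterministic communication complexity of this game equals the least depth of a monotone circuit of fan-in two for the function~\cite{kw}.
\item There is $\eta\in(0,1]$ such that, for all large $\ell$, every such circuit for $\GEN_\ell$ has depth at least $\ell^\eta$~\cite{rm}.
\end{itemize}
Put $\delta=\eta/(9H)$, and take $\tau_0$ sufficiently large.

\smallskip\noindent\emph{Choice of the query.} Let $\ell$ be the largest integer with $(2^{H+1}\ell^4)^H\leq\tau$. Then $\ell=\Theta(\tau^{1/(4H)})$, and we may assume $\ell\geq H$. Since $\tau\leq n^H$, we have $2^{H+1}\ell^4\leq n$. By Bertrand's postulate there is a prime $p$ with $n/(2\ell)<p\leq n/\ell$. It satisfies $p>\ell^3$, so the construction of Section~\ref{sec:program} applies.

Distinct polynomials of degree less than $H$ agree at fewer than $H$ arguments. So the $p^H$ sets $G_\pi$ are distinct and satisfy the hypothesis of Lemma~\ref{lem:sun} with $m=\ell^3$. For each atom $\alpha\in M(D_U)$, let $\varphi_\alpha(A)=1$ if and only if $\alpha\in M(D_A)$. These functions are monotone. The number of sets $G_\pi$ that are bad for at least one of them is at most
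\[
\frac{n^H}{\tau}\,(2^H\ell^3)^H\leq\Bigl(\frac n{2\ell}\Bigr)^H<p^H .
\]
Fix $G=G_\pi$ that is bad for none, and let $J_\alpha\subseteq G$ be the set given by the lemma for $\varphi_\alpha$. The Boolean CQ of the theorem is $q_\pi$. Let $Q$ be an $M$-rewriting of it.

\smallskip\noindent\emph{Removing the off-line phase.} For $A\subseteq G$, define
\[
N(A)=\bigl\{\alpha\in M(D_U):\varphi_\alpha\bigl((A\cap J_\alpha)\cup(U\setminus G)\bigr)=1\bigr\}.
\]
Membership of $\alpha$ in $N(A)$ is a monotone function of $A\cap J_\alpha$. The choice of the sets $J_\alpha$ and the monotonicity of $M$ give
\[
M(D_A)\subseteq N(A)\subseteq M(D_{A\cup(U\setminus G)}).
\]
By Proposition~\ref{prop:program}, $Q$ has the value $\GEN_\ell(A)$ on both outer instances. UCQs are monotone, so
\begin{equation}\label{eq:sandwich}
N(A)\models Q\iff\GEN_\ell(A)=1\qquad\text{for all }A\subseteq G .
\end{equation}

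\smallskip\noindent\emph{Part (a).} Let $A$ represent the $\ell-1$ triples $(i,i,i+1)$ with $i<\ell-1$. This set is accepted, and none of its proper subsets is. By~\eqref{eq:sandwich}, some disjunct has a match in $N(A)$; say it has $t$ atoms. Let $J$ be the union of the sets $J_\alpha$ over the image of this match. The same map is a match in $N(A\cap J)$. Hence $A\cap J$ is accepted, and $A\subseteq J$. It follows that $t\geq(\ell-1)/H\geq\tau^\delta$.

\smallskip\noindent\emph{Part (b).} We give a protocol for the monotone game. It uses the usual balancing of tree decompositions, familiar from the parallel evaluation of CQs of bounded width~\cite{gls}. By~\eqref{eq:sandwich}, $N(A)\models Q$ and $N(B)\not\models Q$. Both players know $M(D_U)$, so any of its atoms can be named with $O(\log n)$ bits.

Alice names a disjunct $R$ and privately fixes a match $h$ of $R$ in $N(A)$. The players maintain a set $W$ of variables on which $h$ has been announced, and a set $R'\subseteq R$ such that no match of $R'$ in $N(B)$ agrees with $h$ on $W$. Initially $W=\emptyset$ and $R'=R$.

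Suppose that $|R'|\geq2$. In a fixed decomposition of $R$ of width at most $\omega$, assign each atom of $R'$ to a bag containing its variables. Choose a centroid, that is, a bag whose removal leaves components holding at most $|R'|/2$ assigned atoms each. Partition $R'$ according to these components, making each atom assigned to the centroid a part of its own. Every part has at most $|R'|/2$ atoms, and different parts share only variables of the centroid.

Alice announces the images of at most $\omega$ atoms of $R$ that cover the centroid, and their variables are added to $W$. If every part had a match in $N(B)$ agreeing with $h$ on $W$, these matches would combine into one for $R'$. So Bob can name a part that has none, and this part becomes $R'$.

After at most $\log s$ rounds, $R'$ is a single atom. Alice announces its image $\alpha$, which lies in $N(A)\setminus N(B)$. Hence $A\cap J_\alpha\not\subseteq B$. Alice sends $A\cap J_\alpha$ and Bob names one of its points outside $B$, using $O(H)$ bits in total.

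Each round costs $O(\omega\log n+\log s)$ bits, so the whole protocol costs $O((\log s+\omega\log n)^2)$ bits. This is at least $\ell^\eta$. Therefore
\[
\log s+\omega\log n=\Omega(\ell^{\eta/2})=\Omega(\tau^{\eta/(8H)}),
\]
which is at least $\tau^\delta$ when $\tau_0$ is large enough. \hfill$\blacksquare$

\end{document}
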